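# Learning Kolmogorov-Easy Circuit Expressions under Decision Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Buhrman and Hermo proved that circuit expressions of logarithmic polynomial-time Kolmogorov complexity are learnable from membership queries exactly when witnesses for NE predicates can be found in linear exponential time. We replace this search hypothesis by decision hypotheses. For learners of logarithmic depth the replacement is unconditional: they exist if and only if NE equals alternating linear time. For polynomial-time learners the condition becomes E = NE, unless both alternating linear time and linear space have, infinitely often, subexponential nondeterministic algorithms with short advice. Earlier results of this kind needed exponential circuit lower bounds. From E = NE alone we learn the expressions built from formulas in time $2^{O(\sqrt{n\log n})}$, for at least one of any two large length bounds $n$ and $n^3$.

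## 1 Introduction

Self-reducibility turns a polynomial-time decision procedure for NP into one that finds witnesses. One exponential higher the argument breaks down, because a prefix of a witness is far longer than the input. Hypothesis $Q$, studied by Allender and Watanabe [3], says that witnesses for NE predicates can be found in time $2^{O(n)}$. It implies E = NE, and Impagliazzo and Tardos [14] gave an oracle for which the converse fails.

This gap appears in the learning of circuit expressions, a representation class due to Watanabe and Gavaldà [27]. The main theorem of Balcázar, Buhrman and Hermo [5] states that the class KCE of Kolmogorov-easy expressions is learnable from membership queries in polynomial time if and only if $Q$ holds. They also learn KCE with adaptive queries to NP, and show that nonadaptive queries are insufficient relative to an oracle. We ask whether, without oracles, the ability to decide NE is already enough for learning.

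Two earlier lines of work bear on this question. First, witness isolation [26] can be derandomized if E requires nondeterministic circuits of exponential size [16, 20], and then E = NE implies $Q$. Ren and Williams [19] recently observed that nonadaptive deterministic search for SAT is still known only under lower bounds of this type. Second, Allender and Spakowski [2] proved that E = NE improves on exhaustive search, infinitely often, for machines with many accepting paths. Their method concerns dense sets for which both membership and non-membership can be certified. So does the related exponential bound of Goldberg, Hu, Lu, Lyu and Oliveira [9, Theorem 8]. The set on which two circuit expressions differ need not be dense.

Our results are arranged as follows. Section 3 proves the theorem on which the rest depends. Take any nonempty, easily described NP set with no easily described element. We show that it yields fast nondeterministic algorithms for a wide class of algebraic computations, using very little advice. Neither density nor certificates of non-membership are required.

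In Section 4 we deduce that KCE is learnable in polynomial time if and only if E = NE, unless a strong speed-up holds. The speed-up includes the simulation of alternating linear time in nondeterministic time $2^{\varepsilon n}$ with $\varepsilon n$ advice bits, infinitely often, for every $\varepsilon>0$. Compared with [16, 20], the nonuniformity that must be excluded drops from $2^{\varepsilon n}$ bits to $\varepsilon n$ bits. The hard language must come from a smaller class, so the two assumptions are formally incomparable.

Advice this short can be defeated by diagonalization. In Section 5 this gives a characterization with no side assumption: KCE is learnable in logarithmic depth if and only if NE equals alternating linear time. Section 6 assumes only E = NE. It obtains a subexponential learner for expressions built from formulas, and removes the density assumption from the application in [2], with a weaker time bound. We do not prove unconditionally that E = NE implies $Q$; that question remains open.

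The proof in Section 3 uses several known ideas. The generator is that of Nisan and Wigderson [17], with weak designs [18] and list decoding along lines [24]. Reconstruction one layer at a time comes from [15, 25, 7]. A trusted frequency forces a prover to exhibit certificates, as in [8, 20], and a hard witness replaces random bits, as in [13, 2]. Uniform reconstruction for Arthur–Merlin games [12] uses a test that certifies strings to be atypical. Our test can only certify that they are typical, so a prover who supplies false data obtains more certificates. The new part is a test that works for any NP set, together with a decoder for it that needs only logarithmic advice per layer.

## 2 Preliminaries

Strings are binary and logarithms are in base 2. A nondeterministic algorithm *computes* a value if some path outputs that value and no path outputs another. A nondeterministic circuit $C$ has $n$ ordinary inputs and some guessed inputs, and $L(C)\subseteq\{0,1\}^n$ is the set it accepts. Its encoding has length $|C|\ge n$.

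**Uniform classes and Kolmogorov complexity**

Machines are multitape Turing machines. E and NE are deterministic and nondeterministic time $2^{O(k)}$ on inputs of length $k$. ALIN is alternating time $O(k)$, and LINSPACE is deterministic space $O(k)$. Thus ALIN $\subseteq$ LINSPACE $\subseteq$ E $\subseteq$ NE. Hypothesis $Q$ says that, for every NE machine, an accepting computation on each accepted input can be found in time $2^{O(k)}$.

The *trace* of a computation of $T$ steps records, for each step, the state, the symbols read and written, and the head moves. It has $O(T)$ bits. Its validity is expressed by a Boolean formula that can be constructed in polynomial time. Indeed, head positions are iterated sums, and each symbol read must be the last one written in its cell, or the initial one.

**Definition 1** A language is in io-NTIME$(T)/a$ if some nondeterministic machine running in time $O(T(k))$ accepts it correctly on all inputs of length $k$, for infinitely many $k$, given a suitable advice string of at most $a(k)$ bits for each such $k$.

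Fix a universal nondeterministic machine with polynomial simulation overhead. The following measure agrees up to a constant factor with the one in [1].

**Definition 2** $\mathrm{KNt}(z)$ is the least $k$ such that the universal machine, cut off after $2^k$ steps, computes $z$ from some input of at most $k$ bits.

In particular $|z|\le 2^{\mathrm{KNt}(z)}$. If a fixed nondeterministic algorithm computes $z$ in time $2^{O(k)}$ from a constant number of strings of complexity $O(k)$, then $\mathrm{KNt}(z)=O(k)$. We use this freely, along with two standard facts. The first is the census technique, and the second is the fingerprinting argument of [6].

**Lemma 3**

1. If a list of circuit satisfiability questions has complexity at most $k$, then the list of answers has complexity $O(k)$.
2. If $\mathrm{KNt}(C)\le k$ and $|L(C)|\le 2^k$, then every element of $L(C)$ has complexity $O(k)$.

**Proof:** For the first part, supply the number of positive answers and guess certificates for that many questions.

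For the second, read strings as integers and fix $w\in L(C)$. Fewer than $2^{2k}$ primes divide a difference between $w$ and another element of $L(C)$. Hence some prime $p$ of $O(k)$ bits divides none of them. Given $C$, $p$ and $w\bmod p$, guess an accepted string with that residue. $\square$

**Circuit expressions and learning**

Circuit expressions are built from single-output Boolean circuits by sum and star, which denote union and Kleene closure. They can be evaluated in polynomial time [27].

**Definition 4** $\mathrm{KCE}_c(n)$ is the set of circuit expressions that a fixed universal deterministic machine prints within $n^c$ steps from a seed of at most $c\log n$ bits.

A learner for $\mathrm{KCE}_c$ receives $0^n$ and may ask membership queries to a target language. The target agrees with some member of $\mathrm{KCE}_c(n)$ on all strings of length at most $n$. The learner must output an expression that agrees with the target on these strings. As in [5], "KCE is learnable" means that a learner exists for each $c$. If separate length and size bounds are given, our learners for KCE take $n$ to be the larger one and ignore strings beyond the length bound.

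**Theorem 5** [5, Theorem 18] KCE has polynomial-time learners using only membership queries if and only if $Q$ holds.

**Extractors and list decoding**

**Theorem 6** [11] For $2e\le n$ there is a function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^{O(\log n)}\to\{0,1\}^e$, computable uniformly in polynomial time, with the following property. If the first argument is uniform on a set of at least $2^{2e}$ strings, and the second is uniform and independent of it, then the output is within statistical distance $1/8$ of uniform.

**Theorem 7** [10] Suppose at most $P$ pairs in $\mathrm{GF}(q)^2$ are given, and $\tau>0$ satisfies $\tau^2\ge4\Delta P$. The polynomials of degree less than $\Delta$ whose graphs contain at least $\tau$ of the pairs can be listed deterministically in time polynomial in $P$, $\Delta$ and $q$. There are at most $2P/\tau$ of them.

The last assertion is the Johnson bound. For integer $\tau$ and $J$ such polynomials, Cauchy–Schwarz gives $(J\tau)^2\le P(J\tau+J^2\Delta)$.

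## 3 Fast evaluation from hard witnesses

We first note that a string of high complexity can replace the random bits in any test of much lower complexity. This is the usual use of extractors as samplers [28].

**Lemma 8** There is a polynomial-time map from $w\in\{0,1\}^n$ and $1^e$ to a list of $n^{O(1)}$ strings of length $e$, called the *sample* of $w$, with the following property. Let $A_1,\dots,A_J\subseteq\{0,1\}^e$ each have density at least $7/8$. Suppose the concatenation of their characteristic strings has complexity at most $k$, where $k\ge\log n$. Then either $\mathrm{KNt}(w)=O(k)$, or each $A_j$ contains more than half of the sample of $w$.

**Proof:** We have $J2^e\le2^k$. If $2e>n$, every $w$ has complexity $O(k)$. Otherwise let the sample be the values of $\mathrm{Ext}(w,\cdot)$.

For each $j$, fewer than $2^{2e}$ strings $w$ have at least half of their sample outside $A_j$, since otherwise these strings would violate Theorem 6. So at most $2^{O(k)}$ strings fail for some $j$. A circuit that recognizes them can be built from the sets $A_j$ in time $2^{O(k)}$. Apply Lemma 3. $\square$

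The computations that we speed up are sequences of low-degree polynomials, each easily evaluated from the previous one. Similar sequences are used in [25, 7].

**Definition 9** Let $b\ge10$ and $1\le m,L\le2^b$. Put $q=2^{10b}$, and identify $F=\mathrm{GF}(q)$ with $\{0,1\}^{10b}$. A *ladder* is a sequence of polynomials $g_0,\dots,g_L:F^m\to F$ of total degree less than $2^b$, together with a deterministic program $R$. The program has at most $2^b$ bits and specifies $b,m,L$. Within $2^b$ steps it computes $g_0(x)$ from $x$, and it computes $g_j(x)$ from $(j,x)$ with oracle $g_{j-1}$.

Tabulating a ladder takes time $2^{O(mb)}$. In the next theorem the factor $m$ disappears from the exponent. It is essential that the advice length does not depend on $b$.

**Theorem 10** There are a constant $K$ and a nondeterministic algorithm $V$ with the following property. Let $R$ be the program of a ladder. Let $C$ be a nondeterministic circuit with $n\ge2$ inputs, $|C|\le2^b$ and $L(C)\ne\emptyset$. Then at least one of the following holds.

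1. Some $w\in L(C)$ has $\mathrm{KNt}(w)\le K\,(m^2b+\mathrm{KNt}(C)+\mathrm{KNt}(R))$.
2. There is a string $\alpha$ of at most $KL\log n$ bits such that, for every $x\in F^m$, $V(C,R,\alpha,x)$ computes $g_L(x)$ in time $2^{Kb}$.

**Proof:** Write $B=L(C)$ and $\kappa=m^2b+\mathrm{KNt}(C)+\mathrm{KNt}(R)$. Call a string *simple* if its complexity is $O(\kappa)$. We use this word finitely many times, always with an absolute constant. Taking $K$ large enough, we may therefore assume that $B$ has no simple element and prove the second statement. The full tables of $g_0,\dots,g_L$ are simple. Set
$$\Delta=2^b,\qquad \eta=2^{1-4b},\qquad \gamma=\frac1{4n},\qquad t=10mb,\qquad d=mt .$$

*Step 1: the test.* Read $y\in F$ as a pair $(u,u')$ of elements of $\mathrm{GF}(2^{5b})$. Following [4], define a linear form on $\mathrm{GF}(2)^n$ by
$$\chi_y(w)=\Big\langle u',\ \sum_{i=1}^n w_iu^{i-1}\Big\rangle ,$$
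where the brackets denote the inner product of bit vectors. For $w\ne0$, the mean of $(-1)^{\chi_y(w)}$ over $y$ is the probability that $u$ is a root of the displayed polynomial. It is therefore between $0$ and $n2^{-5b}\le2^{-4b}$.

Call a sequence $(y_1,\dots,y_i)$ *live* if $\chi_{y_1},\dots,\chi_{y_i}$ are linearly independent and have a common zero in $B$. Liveness has certificates that can be checked in time $2^{O(b)}$. The empty sequence is live. No sequence of length $n$ is live, because its only common zero would be the simple string $0^n$.

Construct sets $S_1,\dots,S_n\subseteq\{1,\dots,d\}$ of size $t$ such that, for every $i$,
$$\sum_{i'<i}2^{|S_i\cap S_{i'}|}\le n\exp(10b). \tag{1}$$
To do so, divide the universe into $t$ groups of size $m$, and let each set take one element from each group. For a random choice of $S_i$, each term of (1) has expectation $(1+1/m)^t\le\exp(10b)$. The method of conditional expectations finds the sets in order, in time polynomial in $n$ and $d$.

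Fix a layer $j$ and write $g=g_j$. For a seed $s\in\{0,1\}^d$, let $y_i(s)=g(s|_{S_i})$ and $\pi_i(s)=(y_1(s),\dots,y_i(s))$. We claim:
$$\text{if }\pi_i(s)\text{ is live, then }(\pi_i(s),y)\text{ is live for all but at most }\eta q\text{ values }y\in F. \tag{2}$$
Let $B'$ be the set of common zeros in $B$ of the forms in $\pi_i(s)$. The sequence $\pi_i(s)$ is simple, so $B'$ has a simple nondeterministic circuit. As $B'$ is nonempty and has no simple element, Lemma 3 gives $|B'|>q$.

If $\chi_y$ is not constant on $B'$, it is independent of the earlier forms and has a zero in $B'$, so the extension is live. Let $\beta_y$ be the mean of $(-1)^{\chi_y(w)}$ over $w\in B'$. Expanding the square shows that the mean of $\beta_y^2$ over $y$ is at most $1/|B'|+2^{-4b}\le\eta$. A constant $\chi_y$ has $\beta_y^2=1$, which proves (2).

*Step 2: the advice.* Let $p_i$ be the fraction of seeds for which $\pi_i(s)$ is live. Since $p_0=1$ and $p_n=0$, there is a least $i$ with $p_{i-1}-p_i\ge4\gamma$. Let $\theta$ be the least integer multiple of $\gamma$ such that
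$$p_i+2\gamma\le\theta\le p_{i-1}-\gamma .$$
The advice for layer $j$ is the pair $(i,\theta)$, which takes $O(\log n)$ bits. The string $\alpha$ lists these pairs for all layers.

*Step 3: decoding at most points.* Write a seed as a pair consisting of $s|_{S_i}\in F^m$ and its remaining part in $F^{m^2-m}$. Consider a string of $2d$ bits
$$\rho=(r,v,\sigma_0,\sigma_1),\qquad r,v\in F^m,\quad \sigma_0,\sigma_1\in F^{m^2-m}.$$
It assigns to each $x\in F^m$ a line of seeds
$$s_x(\lambda)=\big(r+\lambda(x-r),\ \sigma_0+\lambda\sigma_1\big),\qquad\lambda\in F .$$
The function $f_x(\lambda)=y_i(s_x(\lambda))=g(r+\lambda(x-r))$ is a polynomial of degree less than $\Delta$. It satisfies $f_x(0)=g(r)$ and $f_x(1)=g(x)$.

For fixed $\lambda$ and $i'<i$, the point $s_x(\lambda)|_{S_{i'}}$ ranges, as $x$ varies, over a known set of at most $2^{|S_i\cap S_{i'}|}$ points. Let the table $T_{j,\rho}$ contain the values of $g$ at all these points and at $r$. By (1), it has $2^{O(b)}$ entries. It gives $\pi_{i-1}(s_x(\lambda))$ for every $x$ and $\lambda$. Using only this table, $C$ and the advice, procedure $D_{j,\rho}(x)$ does the following.

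1. Guess $\Lambda\subseteq F$ with $|\Lambda|\ge\theta q$. For each $\lambda\in\Lambda$, guess $Y_\lambda\subseteq F$ with $|Y_\lambda|\le\eta q$.
2. For each $\lambda\in\Lambda$ and $y\notin Y_\lambda$, guess and check a certificate that $(\pi_{i-1}(s_x(\lambda)),y)$ is live.
3. List all polynomials $f$ of degree less than $\Delta$ with $f(\lambda)\in Y_\lambda$ for at least $\gamma q$ values $\lambda\in\Lambda$.
4. If exactly one listed polynomial has $f(0)=g(r)$, output its value $f(1)$. Otherwise reject.

Theorem 7 applies with $P=\eta q^2$ and $\tau=\gamma q$, since $\tau^2/(\Delta P)\ge2^{b-5}$. Thus the procedure takes time $2^{O(b)}$, and its list has at most $8n\eta q$ members.

The *honest guess* takes $\Lambda$ to be all $\lambda$ for which $\pi_{i-1}(s_x(\lambda))$ is live, and $Y_\lambda$ to be all $y$ whose extension is not live. By (2), these sets $Y_\lambda$ have the required size. Call the line $s_x$ *regular* if:

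- (a) $\pi_{i-1}(s_x(\lambda))$ is live for at least $\theta q$ values of $\lambda$;
- (b) $\pi_i(s_x(\lambda))$ is live for at most $(\theta-\gamma)q$ values of $\lambda$;
- (c) in the list arising from the honest guess, no polynomial other than $f_x$ agrees with $f_x$ at $0$.

On a regular line, $D_{j,\rho}(x)$ computes $g(x)$. Indeed, consider any path that passes the certificate checks. By (b), at least $\gamma q$ values $\lambda\in\Lambda$ have $\pi_i(s_x(\lambda))$ not live, and for these $f_x(\lambda)$ must belong to $Y_\lambda$. So $f_x$ is listed, and the only possible output is $f_x(1)$. By (a) and (c), the honest guess produces this output.

Now choose $\rho$ and $x$ uniformly. Then $s_x(\lambda)=s_0+\lambda s_1$ with $s_0,s_1$ independent and uniform, so the points of the line are uniform and pairwise independent. By Chebyshev's inequality, each of (a) and (b) fails with probability at most $1/(4q\gamma^2)=4n^2/q$.

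For (c), replace $s_0$ by $s_0+\mu s_1$ for a uniform $\mu\in F$. This preserves the distribution of the line, and it translates the honest guess, its list and $f_x$ by $\mu$. For a fixed original line, at most $8n\eta q\Delta$ values of $\mu$ are points of agreement between $f_x$ and another listed polynomial. Hence (c) fails with probability at most $8n\eta\Delta$. Altogether,
$$\Pr[s_x\text{ is not regular}]\le 8n^2/q+8n\eta\Delta\le2^{5-2b}. \tag{3}$$

*Step 4: decoding at every point.* Fix $\Delta$ distinct nonzero elements $\mu\in F$. Procedure $D'_{j,\rho}(x)$ runs $D_{j,\rho}(x+\mu v)$ for each of them, and interpolates to obtain the value at $\mu=0$. Let $A_{j,x}$ be the set of $\rho$ for which all $\Delta$ lines used are regular. For such $\rho$, the procedure computes $g_j(x)$.

For fixed $x$, each point $x+\mu v$ is uniform and independent of $(r,\sigma_0,\sigma_1)$. By (3), $A_{j,x}$ has density at least $1-2^{5-b}>7/8$.

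There are $2^{O(\kappa)}$ questions about the liveness of the sequences $\pi_i(s)$ and their one-symbol extensions, over all layers. By Lemma 3, the list of their answers is simple. From this list and the tables of the ladder, one can compute $\alpha$ and all the sets $A_{j,x}$ in time $2^{O(\kappa)}$. So the concatenation of their characteristic strings is simple. By Lemma 8, for every $w\in B$ and every $(j,x)$, more than half of the sample of $w$ lies in $A_{j,x}$.

*Step 5: the algorithm.* Algorithm $V$ guesses some $w\in B$, checks a certificate for it, and computes its sample. Suppose it holds the tables $T_{j,\rho}$ for all $\rho$ in the sample. To evaluate $g_j(x)$, it guesses more than half of the sample positions, runs $D'_{j,\rho}(x)$ at each of them, and requires a common output. Every such choice includes a member of $A_{j,x}$, and some choice consists only of members of $A_{j,x}$. Thus this evaluator computes $g_j(x)$.

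The tables of layer $0$ are filled using $R$. Those of layer $j+1$ are filled by running $R$ with the evaluator for $g_j$ as its oracle. By induction, all tables are correct on every path that has not rejected, and some path does not reject. Finally, $V$ evaluates $g_L(x)$.

The evaluator for a layer consults only that layer's tables. Each layer therefore costs $2^{O(b)}$ steps, and the total is $(L+1)2^{O(b)}=2^{O(b)}$. $\square$

The ladders we need come from the standard arithmetization [21, 22, 25], with $h$ Boolean variables packed into one field element. Let $H=\{0,1\}^h0^{10b-h}\subseteq F$, and identify $H^m$ with $\{0,1\}^{mh}$.

**Lemma 11** There is a constant $c_0$ such that the following holds with $b=c_0h$. Let $\varphi$ be a formula of size at most $2^h$, with variables among $m\le2^h$ blocks of $h$ variables. In each case below, the program of a ladder can be constructed in time $2^{O(h)}$.

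1. $L=m$, and $g_L$ is the polynomial of degree less than $2^h$ in each variable that agrees with $\varphi$ on $H^m$.
2. $L\le m(m+1)$, and $g_L$ agrees on $H^m$ with a given formula obtained from $\varphi$ by quantifying, in order, the variables of some final blocks.
3. $L\le m^2h$, and $g_L$ agrees on $H^m$ with the relation $f^{2^{m'h}}(x)=y$. Here $m=3m'$, and $\varphi(x,y)$ defines the graph of a function $f$ on strings of $m'h$ bits.

**Proof:** For $a\in H$, let $\delta_a$ be the polynomial of degree less than $2^h$ that is $1$ at $a$ and $0$ on the rest of $H$. Each bit of a block is a sum of these polynomials. Substitute these sums into $\varphi$, replacing conjunction by product and negation by adding $1$, with disjunction expressed through them. This gives $g_0$, of degree at most $2^{2h}$ in each variable.

To *reduce* the variable $Z_i$ of a polynomial $g$, pass to $\sum_{a\in H}\delta_a(Z_i)\,g|_{Z_i=a}$. This preserves the values on $H^m$, brings the degree in $Z_i$ below $2^h$, and increases no other individual degree. Reducing each variable in turn proves the first case.

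In the second case, eliminate the quantified blocks starting from the last. For each block, first reduce all $m$ variables. Then combine the $2^h$ restrictions $g|_{Z_i=a}$ by the arithmetized AND/OR tree given by the quantifiers of that block. The individual degrees are again at most $2^{2h}$.

In the third case, pass from $g(x,y)$ to $g(x,z)g(z,y)$, and then sum out the $m'$ variables of $z$ over $H$, one per layer. At points of $H^m$ at most one term of the full sum is nonzero, so this composes the function with itself. The degrees in $x$ and $y$ do not grow, and those in $z$ are at most $2^{2h+1}$. Repeat $m'h$ times.

In all cases the total degrees and the number of layers are $2^{O(h)}$, and each layer takes $2^{O(h)}$ field operations. A large enough $c_0$ meets the bounds of Definition 9. The program includes an irreducible polynomial defining $F$, found by exhaustive search. $\square$

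## 4 Learnability in polynomial time

Given two expressions in $\mathrm{KCE}_c(n)$ and a length $n'\le n$, their *difference set* consists of the strings $x0^{n-n'}$ such that $|x|=n'$ and exactly one of the expressions accepts $x$. It is accepted by a circuit with $n$ inputs and complexity $O(\log n)$. As in [5], learning reduces to hitting the nonempty difference sets.

**Lemma 12** For each $c$ there is an algorithm that, given $n$ and $k\ge\log n$, runs in time $2^{O(k)}$ and makes one round of NP queries followed by one round of membership queries. It learns $\mathrm{KCE}_c(n)$ provided that each nonempty difference set has an element of complexity at most $k$. If E = NE, the NP queries are unnecessary. The same holds for any subclass of the expressions that is recognizable in polynomial time.

**Proof:** For every $k'\le k$, input $p$ with $|p|\le k'$, position $i\le2^{k'}$ and bit $a$, ask whether the universal nondeterministic machine on $p$ has, within $2^{k'}$ steps, an output whose $i$-th bit is $a$. These are instances of length $O(k)$ of a problem in NE. After padding they are queries to NP, and if E = NE they can be answered directly.

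The answers give a list of $2^{O(k)}$ strings that includes every string of complexity at most $k$. Query the target on all their prefixes of length at most $n$. Generate the candidate expressions from their seeds, and output the first one consistent with the answers. A candidate that differs from the target up to length $n$ differs from it on a queried string. $\square$

Consider the following two statements. The first provides easy witnesses, and the second is the speed-up mentioned in the introduction.

**(W)** For every $c$ there is a $D$ such that every nondeterministic circuit $C$ with $n\ge2$ inputs, $\mathrm{KNt}(C)\le c\log n$ and $L(C)\neq\emptyset$ accepts a string of complexity at most $D\log n$.

**(S)** For every $\varepsilon>0$,
$$\mathrm{ALIN}\subseteq\text{io-NTIME}(2^{\varepsilon k})/\varepsilon k
\quad\text{and}\quad
\mathrm{LINSPACE}\subseteq\text{io-NTIME}(2^{\varepsilon k})/\varepsilon k^2 .$$

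**Theorem 13** At least one of (W) and (S) holds.

**Proof:** Suppose (W) fails for a constant $c$. Then for every $D$ there is a circuit $C$ with $n$ inputs and $\mathrm{KNt}(C)\le c\log n$ that accepts some string, but none of complexity at most $D\log n$. Necessarily $n$ tends to infinity with $D$.

Let $A\in\mathrm{ALIN}$ and $\varepsilon>0$. At length $k$, membership in $A$ is expressed by a quantified formula with $O(k)$ variables, constructible in polynomial time. To obtain it, quantify one existential and one universal bit for each step, of which the machine uses the one matching its state. Then quantify the trace existentially.

Put $h=N\lceil\log n\rceil$ and $k=Mh$, where $M$ and $N$ are integer constants. After adding dummy variables, the formula has $m=O(M)$ blocks of size $h$, with $m$ independent of $N$. Choose $N\ge\max(c,m^2)$. For large $n$ the formula has size at most $2^h$, and the second case of Lemma 11 gives a ladder with $\mathrm{KNt}(R)=O(h)$. Also $|C|\le n^c\le2^b$.

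The first alternative of Theorem 10 would give an element of $L(C)$ of complexity $O(m^2N\log n)$. This is impossible once $D$ is large, so the second alternative holds. Supply as advice the description of $C$ and the string $\alpha$. Their total length is $O((c+m^2)\log n)=O(h)$. With this advice, $A$ is decided at length $k$ in nondeterministic time $2^{O(h)}$, by constructing $C$ and $R$ and running $V$.

For large $n$, the constants in these two bounds do not depend on $M$ or $N$. Since $h=k/M$, a sufficiently large $M$ gives advice at most $\varepsilon k$ and time at most $2^{\varepsilon k}$. Letting $D$ grow gives infinitely many lengths $k$.

For $A\in\mathrm{LINSPACE}$, take a machine with a unique accepting configuration and with absorbing halting configurations. Encode configurations with $O(k)$ bits. The local transition rule, extended to all strings, is a function whose graph has a polynomial-size formula. Use the third case of Lemma 11 in the same argument. The only change is that the advice has length $O(m^2h\log n)=O(h^2)$, which is at most $\varepsilon k^2$ for large $M$. $\square$

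We can now replace the search hypothesis in Theorem 5.

**Theorem 14** Suppose (S) fails. Then KCE is learnable in polynomial time with membership queries and nonadaptive queries to NP. Moreover, the following are equivalent.

1. KCE is learnable in polynomial time with membership queries alone.
2. $Q$ holds.
3. E = NE.

**Proof:** By Theorem 13, (W) holds, so Lemma 12 applies with $k=O(\log n)$. This proves the first assertion and the implication from 3 to 1. The implication from 1 to 2 is part of Theorem 5, and the one from 2 to 3 is immediate. $\square$

Thus the need for adaptive NP queries, established relative to an oracle in [5, Corollary 20], can occur without oracles only if (S) is true.

Subexponential algorithms are now known for nondeterministic linear time [23], but we know of none for ALIN or LINSPACE. The next section shows that (S) implies NE $\ne$ ALIN. By padding, a proof of (S) would therefore separate NP from uniform $\mathrm{NC}^1$.

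The learning side of Theorem 5 also has an elementary strengthening, which needs no assumption about (S).

**Proposition 15** $Q$ holds if and only if every list of circuit expressions printable from $0^n$ in polynomial time can be learned up to length $n$, in polynomial time, with the least worst-case number of membership queries achievable by a computationally unbounded learner.

**Proof:** Sufficiency follows from Theorem 5. Conversely, assume $Q$. Since E = NE, we can decide which pairs in the list agree up to length $n$, and keep one expression from each class.

An optimal strategy is a binary decision tree. After removing queries on which all remaining candidates agree, it has one leaf per class, and hence polynomial size. Whether a tree identifies all classes and has depth at most $j$ can be checked in time polynomial in $n$. With $n$ and $j$ in binary, this is an NE predicate. Use $Q$ to find a tree for the least possible $j$, and follow it. $\square$

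## 5 Learnability in logarithmic depth

For parallel learners the assumption about (S) can be dropped, because the relevant decision hypothesis itself refutes (S).

**Definition 16** A learner has *logarithmic depth* if it makes one round of polynomially many membership queries and satisfies two conditions.

1. Each bit of each query is computable in alternating time $O(\log n)$ from $n$, the query number and the position, all in binary. Queries are encoded by padding with $10^*$ to length $n+1$.
2. The output is computed from the answers by bounded fan-in circuits of depth $O(\log n)$. The circuits are uniform in the usual sense: their extended connection language is decidable in alternating time $O(\log n)$.

**Theorem 17** KCE is learnable in logarithmic depth if and only if NE = ALIN.

**Proof:** ($\Leftarrow$) The hypothesis gives ALIN = E = NE. We first refute (S).

For each large $k$, consider the pairs formed by a nondeterministic machine and an advice string, each of at most $k$ bits. There are fewer than $2^{2k+2}$ pairs. Whether a pair accepts a given input of length $k$ within $2^k$ steps is a question in NE, and hence in E.

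Define a language $A$ at length $k$ by going through the first $2k+2$ strings. On each, take the answer given by at most half of the pairs that have agreed with $A$ so far. Leave all other strings out of $A$. No pair agrees with $A$ to the end, so $A\notin\text{io-NTIME}(2^{k/2})/(k/2)$. But $A\in\mathrm{E}=\mathrm{ALIN}$, so (S) fails.

By Theorem 13 and Lemma 12, a sufficient list of membership queries can be printed from $0^n$ in polynomial time. So can a circuit of logarithmic depth that compares the answers with the hardwired answers of each candidate and outputs the first match. With all arguments in binary, the bits of the queries and the extended connection language of this circuit are in E. They are therefore in ALIN, as Definition 16 requires.

($\Rightarrow$) We follow the argument of [5], keeping track of depth. Let $A\in\mathrm{NE}$. Encode the computations on inputs of length $k$ as Cook–Levin tableaux of a fixed length $n=2^{O(k)}$, with dimensions that are powers of two. For a fixed $c$ and all large $k$, $\mathrm{KCE}_c(n)$ contains a circuit for the empty set and, for each input $x$ of length $k$, a circuit for the set of accepting tableaux on $x$.

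If $x\in A$, the learner must distinguish these two targets, so one of its queries is an accepting tableau. Hence $x\in A$ if and only if some query is an accepting tableau on $x$. An alternating machine guesses the query number, checks that the query has length $n$, universally chooses a local condition of the tableau, and computes the constantly many bits involved. This takes time $O(k)$, so $A\in\mathrm{ALIN}$. $\square$

In particular, the equality of language classes NE = ALIN implies $Q$. The short advice in Theorem 10 is what makes this proof possible. Against the $2^{\varepsilon k}$ advice bits of a circuit, the same diagonalization would take doubly exponential time.

## 6 Expressions built from formulas

We finally ask what follows from E = NE alone. Here we use hard witnesses at one length to speed up the search for witnesses at a smaller length.

**Theorem 18** There is a constant $D$ such that, for every sufficiently large $n$, at least one of the following holds.

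1. Every satisfiable formula with $n$ variables and complexity at most $\sqrt n$ has a satisfying assignment of complexity at most $D\sqrt{n\log n}$.
2. Every nondeterministic circuit with $n^3$ inputs and complexity at most $\sqrt n$ that accepts some string accepts one of complexity at most $Dn^{3/2}$.

**Proof:** Let $C$ violate the second statement, and let $\varphi$ be a formula as in the first. Put $h=\lceil\sqrt{n\log n}\rceil$ and $m'=\lceil n/h\rceil$. Add dummy variables so that $\varphi$ has $m'h$ variables. Apply the first case of Lemma 11, with $m=2m'$, to
$$\psi(z,x)=\varphi(x)\wedge(x\le z),$$
where the order is lexicographic. This formula has size at most $2^h$, and the resulting program has complexity $O(h)$. Let $g$ be the last polynomial of the ladder.

We have $m^2b=O(n^2/h)=O(n^{3/2})$. For large $D$, the first alternative of Theorem 10 is therefore excluded. So $V$ computes $g$ in time $2^{O(h)}$, with advice $\alpha$ of length $O(m\log n)=O(h)$.

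For $z\in H^{m'}$, the polynomial $g(z,\cdot)$ is nonzero exactly when $\varphi$ has a satisfying assignment $x\le z$. In that case, by the Schwartz–Zippel lemma, its non-roots have density at least $1-2^b/q>7/8$ in $F^{m'}$. All these sets of non-roots can be tabulated from the ladder in time $2^{O(mb)}=2^{O(n)}$. By Lemma 8, the sample of every $w\in L(C)$ meets each of them.

Given $C$, $\varphi$ and $\alpha$, guess and certify some $w\in L(C)$. To decide whether a satisfying assignment $x\le z$ exists, use $V$ to evaluate $g(z,\cdot)$ on the whole sample of $w$. Binary search on $z$ now computes the first satisfying assignment in time $2^{O(h)}$. The result does not depend on $w$, so it has complexity $O(h)$. $\square$

Call a circuit expression a *formula expression* if all its circuits are formulas. This subclass contains the CNF formulas used in [5] to derive $Q$ from learnability.

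**Corollary 19** For each $c$, there is an algorithm running in time $2^{O(\sqrt{n\log n})}$, with one round of NP queries and one round of membership queries, that for every large $n$ learns the formula expressions of $\mathrm{KCE}_c$ for at least one of the bounds $n$ and $n^3$. If E = NE, membership queries alone suffice.

**Proof:** The expressions $(X+X'^*)^*$ and $(X+X')^*$ denote the same language. Hence every formula expression can be rewritten as a sum of formulas and starred sums of formulas. Membership in a starred sum is a reachability question on at most $n+1$ positions, with edges given by formulas. Divide and conquer expresses it by a formula constructible in time $n^{O(\log n)}$.

Thus the difference sets at bound $n$ have formulas of complexity $O(\log^2n)$. Those at bound $n^3$ have circuits of complexity $O(\log n)$. Apply Theorem 18, and then Lemma 12 with $k=\lceil D\sqrt{\nu\log\nu}\rceil$ at bound $\nu$. $\square$

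The same theorem applies to all NE machines, however few accepting paths they have.

**Corollary 20** Assume E = NE, and let a nondeterministic machine run in time $T=2^{ak}$ on inputs of length $k$, for an integer $a\ge1$. There is a deterministic algorithm running in time $2^{O(\sqrt{T\log T})}$ that, for every large $k$, finds accepting computations for all accepted inputs of length $k$, or for all accepted inputs of length $3k$.

**Proof:** At input length $k$, encode traces with $n=a'T$ bits, where $a'\ge1$ is a constant. The accepting traces on an input are the satisfying assignments of a formula of complexity $O(k)$. At input length $3k$, traces have $a'T^3\le n^3$ bits. Padded with zeros to length $n^3$, the accepting ones are recognized by a circuit of complexity $O(k)$.

By Theorem 18, at one of the two lengths every accepted input has an accepting trace of complexity $O(\sqrt{T'\log T'})$, where $T'$ is the running time at that length. List the strings of that complexity as in Lemma 12, and test each one. $\square$

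For comparison, the unconditional deterministic simulation of [23] takes time $2^{O(T/\sqrt{\log T})}$.
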